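# Synthetic Gradients Train Deep Nonlinear Networks at the Rate of Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic gradients let each module of a network update without waiting for a backward pass. A local critic predicts the module's gradient and is trained on the prediction of the next critic. Convergence has been known only for linear models, or under the assumption that the critics remain accurate. We prove convergence for smooth nonlinear networks of any depth, with all modules and critics trained simultaneously from one sample per step. With universal critic features, bounded runs converge almost surely to the stationary set of the true loss, provided that the critics either see the label or can distinguish the inputs. For critics that see the label, the mean squared gradient norm after $T$ samples is at most $(1+o(1))\sigma\sqrt{2\beta\Delta/T}$. This is the classical bound for backpropagation, including its constant. Critics that do not see the label attain $O(T^{-1/2})$ under a compatibility condition on the forward network. We also show that fixed finite feature sets and lossy label-free critics can fail, and that a transient exponential in the width is unavoidable for critics built on fixed features of the activations.

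## 1. Introduction

In backpropagation, a layer cannot update until every later layer has finished its forward and backward computation. Jaderberg et al. (2017) removed this lock by attaching a critic to each module. The critic predicts the gradient of the loss with respect to the module's output, and the module uses the prediction at once. The critic's own target comes from the next critic, so no gradient is propagated through the whole network.

It has remained unclear whether this procedure optimizes the loss. Czarnecki et al. (2017) showed that it can create equilibria that are not critical points. They proved convergence for a linear model with one critic and left the general nonlinear case open. To our knowledge, existing guarantees for nonlinear networks assume that the critic stays close to the true gradient or supplies a descent direction (Czarnecki et al., 2017; Lee et al., 2021).

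There are three difficulties. First, errors pass through a chain of critics, and a constant-factor loss at each link would be exponential in the depth. Second, the inputs and targets of each critic move as the network learns. Third, the usual tracking arguments need a lower bound on the feature covariance, which is lost as the critic becomes rich enough to be unbiased. We address all three by treating the modules as deterministic actors and bounding the temporal-difference residuals of the entire chain. We never need the critic weights to converge.

Our contributions are as follows:

- We prove almost sure convergence of bounded runs of the unmodified algorithm, for every smooth network and every universal feature map.
- For label-conditioned critics, we give a finite time bound in which the cost of decoupling appears only in lower-order terms.
- For label-free critics, we obtain the rate $T^{-1/2}$ with no smoothness of the labels as a function of the input.
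- We give lower bounds showing why conditions on the critics are needed.

Section 2 describes the setting. Section 3 gives the basic identities, the update rule and the lower bounds. Section 4 states the convergence results, Section 5 discusses related work, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

A network with $L\ge2$ modules computes $h_0=x$ and $h_\ell=f_\ell(h_{\ell-1};\theta_\ell)$. Its parameter is $\theta=(\theta_1,\dots,\theta_L)\in\mathbb R^p$, and its objective is $F(\theta)=\mathbb E\,c(h_L,y)$. Vector norms are Euclidean or Hilbert norms, and linear maps carry the operator norm.

**Assumption 2.1.** The maps $f_\ell$ and $c$ are $C^\infty$. The samples $(x_t,y_t)$ are i.i.d. from a compactly supported distribution.

This assumption is in force throughout. It allows any dependence of $y$ on $x$.

### 2.1 Backpropagation

For one sample, write
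$$A_\ell=\partial f_\ell/\partial h_{\ell-1},\qquad B_\ell=\partial f_\ell/\partial\theta_\ell,\qquad J_\ell=\partial h_\ell/\partial\theta .$$
Backpropagation computes
$$\delta_L=\nabla_hc(h_L,y),\qquad \delta_\ell=A_{\ell+1}^\top\delta_{\ell+1},\qquad g=(B_\ell^\top\delta_\ell)_{\ell\le L},$$
and $\mathbb Eg=\nabla F(\theta)$.

**Assumption 2.2.** The gradient $\nabla F$ is $\beta$-Lipschitz, and the initial loss exceeds $\inf F$ by at most $\Delta$. For all $\theta$, $\mathbb E\|g-\nabla F\|^2\le\sigma^2$. For all $\theta$ and all samples,
$$\|\delta_L\|\le G,\qquad \|B_\ell\|\le K/L,\qquad \|A_\ell\|\le1\quad(\ell\ge2).$$

The last bound is a normalization. If $\|A_\ell\|\le a_\ell$, divide $h_\ell$ by $a_2\cdots a_\ell$, and multiply the output and weights of critic $\ell$ by the same number. This leaves the parameter iterates defined below unchanged. All constants are measured after this rescaling. For residual networks with $a_\ell=1+O(1/L)$, the factors are bounded independently of depth.

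We measure progress by
$$X_T^2=\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2 .$$
For stochastic gradient descent with backpropagation and step $\eta=\sqrt{2\Delta/(\beta\sigma^2T)}$, the classical guarantee (Ghadimi and Lan, 2013) is
$$X_T^2\le(1+o(1))\,\sigma\sqrt{2\beta\Delta/T}. \tag{1}$$

### 2.2 Synthetic Gradients

For $\ell<L$, critic $\ell$ reads an input $z_\ell$ and outputs $s_\ell=M_\ell(z_\ell;w_\ell)$. We set $s_L=\delta_L$. The critics are *label-conditioned* if $z_\ell=(h_\ell,y)$. They are *label-free* if $z_\ell=h_\ell$ or $z_\ell=x$. The synthetic gradient and the residuals are
$$\hat g=(B_\ell^\top s_\ell)_{\ell\le L},\qquad r_\ell=A_{\ell+1}^\top s_{\ell+1}-s_\ell\quad(\ell<L).$$

Let $\Phi_\ell=\partial M_\ell/\partial w_\ell$, normalized so that $\|\Phi_\ell\|\le1$. A critic is *linear* if its $i$-th output is $\langle w_\ell^{(i)},\phi_\ell(z_\ell)\rangle$, where $\phi_\ell$ is a continuous map into the unit ball of a Hilbert space. In that case $s_\ell=\Phi_\ell w_\ell$. The feature map is *universal* if the functions $\langle w,\phi_\ell(\cdot)\rangle$ are dense in $C(Z)$ for every compact set $Z$. The Gaussian kernel gives an example.

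The symbols $s,\delta,r,w,J$ denote stacks over $\ell<L$, and $\Phi$ is the corresponding block-diagonal map. A subscript $t$ denotes time, and $\mathbb E_t$ conditions on the samples before time $t$.

## 3. Decoupled Training as an Actor-Critic Algorithm

### 3.1 Synthetic Gradient Identity

The error in the parameter update is a linear function of the locally observed residuals.

**Lemma 3.1.** For every sample and all critic outputs, $g-\hat g=J^\top r$. Under Assumption 2.2, $\|J\|\le K$.

*Proof.* See Appendix A.1.

### 3.2 Compatible Function Approximation

Call the features *compatible* if $J=\Phi\,C(\theta)$ for a linear map $C(\theta)$ that does not depend on the sample. Lemma 3.1 then gives
$$g-\hat g=C(\theta)^\top\Phi^\top r. \tag{2}$$
The vector $\Phi^\top r$ is the direction in which the critics move. Hence $\mathbb E\hat g=\nabla F$ at every equilibrium of the critics, however inaccurate their individual predictions are.

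For one critic, this is the compatibility principle for deterministic actors (Silver et al., 2014). In a chain, the condition asks critic $\ell$ to represent the sensitivity of $h_\ell$ to the parameters of all earlier modules as well as its own. We will use (2) away from equilibrium. It shows that the critic weights record the part of the true gradient that has not yet been applied.

### 3.3 Update Rule

On each sample, all modules and critics take one step:
$$\theta_{t+1}=\theta_t-\eta_t\hat g_t,\qquad w_t^+=w_t+\tfrac14\Phi_t^\top r_t. \tag{3}$$
The critic step is gradient descent on $\frac12\|r_\ell\|^2$ with the target held fixed, as in Jaderberg et al. (2017). Linear critics start at $w_0=0$. We consider three versions:

- **Plain:** $w_{t+1}=w_t^+$.
- **Projected:** $w_{t+1}$ is the projection of $w_t^+$ onto a product $\mathcal W=\prod_\ell\mathcal W_\ell$ of closed convex sets, with $w_0\in\mathcal W$.
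- **Decayed:** $w_{t+1}=w_t^+/(1+\lambda)$, with $\lambda>0$.

Each version runs exactly as a pipeline. Module $\ell$ handles sample $t$ at tick $2t+\ell$. Its critic target for sample $t-1$ was produced one tick earlier, so it completes that critic update first. The pipeline accepts one sample every two ticks at any depth. Besides its weights and those of its critic, each module retains one critic input.

The next lemma treats the whole chain at once. Its constants do not depend on $L$.

**Lemma 3.2.** Let Assumption 2.2 hold.

1. For any critic weights $v$, put $b=s+\Phi(v-w)-\delta$. Then
$$\|w^+-v\|^2\le\|w-v\|^2-\tfrac18\|r\|^2+\|b\|^2. \tag{4}$$
2. For linear critics, in all three versions and on every sample path,
$$\|w_T\|^2\le\tfrac14G^2T,\qquad \sum_{t<T}\|r_t\|^2\le\tfrac43G^2T,\qquad \sum_{t<T}\|\hat g_t\|^2\le5K^2G^2T. \tag{5}$$
In the decayed version we also have $\|w_t\|^2\le G^2/(8\lambda)$ for all $t$.

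*Proof.* See Appendix A.1.

### 3.4 Critics That Fail

Before proving convergence, we show what cannot be achieved.

**Theorem 3.3.** Consider a linear critic with a given feature map, any version of (3), and deterministic nonincreasing steps with $\sum_t\eta_t^2\le1/100$. In each case below there is a two-module network with one scalar parameter such that:

- Assumptions 2.1 and 2.2 hold with all constants at most $2$;
- $F'(\theta)=a\cos\theta$ for some $a>0$;
- starting from $\theta=0$, with probability at least $4/5$ we have $F'(\theta_t)\ge a/2$ for all $t\le T_*$.

The cases are:

1. The features are finite-dimensional, $z=h$ or $z=(h,y)$, and $T_*=\infty$.
2. The features are arbitrary, $z=h\in\mathbb R$, and $T_*=\infty$.
3. The features are arbitrary, $z=h$ or $z=(h,y)$ with $h\in\mathbb R^d$, and $T_*=2^{d/2}$. Here $a$ is an absolute constant.

In cases 1 and 3, the map $x\mapsto h$ is injective.

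*Proof.* See Appendix A.4.

By case 1, no fixed finite feature set works for all networks. By case 2, even universal features fail when the critic sees neither the label nor enough of the input. In case 3, backpropagation with step $1/(10\sqrt T)$ has $X_T^2=O(T^{-1/2})$ uniformly in $d$, while synthetic gradients stall for exponentially long.

## 4. Convergence Analysis

### 4.1 Asymptotic Convergence

Once the first two obstructions are removed, the plain algorithm converges. This result does not need Assumption 2.2.

**Theorem 4.1.** Run the plain version with $\eta_t=\eta_0/(t+1)$, for any $\eta_0>0$, and with linear critics whose features are universal. Suppose that either

- (a) the critics are label-conditioned, or
- (b) they are label-free, and $x\mapsto z_\ell$ is injective on the support of the inputs for every $\theta$ and every $\ell<L$.

Then, almost surely on the event $\sup_t\|\theta_t\|<\infty$, the sequence $F(\theta_t)$ converges and $\nabla F(\theta_t)\to0$.

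*Proof.* See Appendix A.3.

Condition (b) always holds for $z_\ell=x$. It holds for $z_\ell=h_\ell$ in residual networks whose residual branches are contractions.

### 4.2 Finite Time Analysis

We now use a constant step $\eta$. We state each bound under an approximation assumption, and then verify both assumptions with explicit finite critics.

#### 4.2.1 Label-Conditioned Analysis

**Assumption 4.2.** The set $\mathcal W$ has diameter at most $R$. There is a differentiable map $v:\mathbb R^p\to\mathcal W$ such that $\|Dv\|\le\Lambda_1$, the derivative $Dv$ is $\Lambda_2$-Lipschitz, and
$$\mathbb E\|s+\Phi(v(\theta)-w)-\delta\|^2\le\varepsilon^2\qquad\text{for all }\theta\text{ and all }w\in\mathcal W.$$

For linear critics this reads $\mathbb E\|\Phi v(\theta)-\delta\|^2\le\varepsilon^2$. It concerns what the class can represent and assumes nothing about the learned weights. Nonlinear critics are also allowed, in which case $\varepsilon$ includes their linearization error on $\mathcal W$.

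**Theorem 4.3.** Let Assumptions 2.2 and 4.2 hold, and put $Q=R\Lambda_2+2\Lambda_1^2$. Run the projected version with $\beta\eta\le1/4$ and $512K^2Q\eta^2\le1$. Then, for an absolute constant $c_*$,
$$X_T^2\le4\Big(\frac{\Delta}{\eta T}+\beta\eta\sigma^2\Big)+c_*K^2\Big(\frac{R^2}{T}+\varepsilon^2+\eta^2\big(Q\sigma^2+K^2R^2\Lambda_1^2\big)\Big). \tag{6}$$

Further, suppose that $\beta,\Delta,\sigma>0$, that $\eta=\sqrt{2\Delta/(\beta\sigma^2T)}$, and that $\varepsilon^2=o(T^{-1/2})$, with the other constants fixed. Then
$$X_T^2\le(1+o(1))\,\sigma\sqrt{2\beta\Delta/T}. \tag{7}$$

*Proof.* See Appendix A.2.1.

The bound (7) is the same as (1). No eigenvalue of a feature covariance appears in (6), and all critics use the same constant step.

#### 4.2.2 Label-Free Analysis

With noisy labels, a label-free critic cannot in general predict $\delta$, and its residuals do not vanish. Compatibility takes the place of accuracy.

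**Assumption 4.4.** The critics are linear. There is a $C_1$-Lipschitz family of linear maps $C(\theta)$ with $\|C(\theta)\|\le C_0$ such that $\|J-\Phi C(\theta)\|\le\varepsilon$ for all parameters and samples.

For label-free critics, this assumption involves neither the labels nor the loss.

**Theorem 4.5.** Let Assumptions 2.2 and 4.4 hold. Run the decayed version with $\beta\eta\le1/4$. Then
$$X_T^2\le4\Big(\frac{\Delta}{\eta T}+\beta\eta\sigma^2\Big)+G^2\Big(18\lambda C_0^2+\frac{\eta^2}{\lambda}\big(4\beta^2C_0^2+90C_1^2K^2G^2\big)+12\varepsilon^2\Big). \tag{8}$$
In particular, $\lambda=\eta=\Theta(T^{-1/2})$ gives $X_T^2=O(T^{-1/2}+\varepsilon^2)$.

*Proof.* See Appendix A.2.2.

#### 4.2.3 Explicit Critics

Call a network *uniformly smooth* if each $f_\ell$, and each of its partial derivatives, is bounded uniformly in $\theta_\ell$ on every bounded set of inputs. Examples include tanh, softplus and GELU networks whose weights are kept bounded by writing each one as a constant times the tanh of a parameter.

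**Theorem 4.6.** A uniformly smooth network satisfies Assumption 2.2 after rescaling. For each large $m$ there are linear critics with at most $m$ trigonometric features such that:

- Assumption 4.2 holds with $z_\ell=(h_\ell,y)$;
- Assumption 4.4 holds with $z_\ell=x$.

The constants $R,\Lambda_1,\Lambda_2,C_0,C_1$ do not depend on $m$, and $\varepsilon=O(m^{-q})$ for every $q>0$.

Consequently, for any fixed $\gamma>0$, critics with $T^\gamma$ features attain (7) in the label-conditioned case and $X_T^2=O(T^{-1/2})$ in the label-free case.

*Proof.* See Appendix A.2.3.

These constants can be exponential in the width. For label-conditioned linear critics, case 3 of Theorem 3.3 shows that no choice of features avoids this.

## 5. Related Work

Critics that predict value gradients go back to adaptive dynamic programming (Werbos, 1992). Jaderberg et al. (2017) introduced the bootstrapped architecture studied here, including label conditioning. The closest theoretical work is Czarnecki et al. (2017). They exhibit spurious equilibria, prove convergence for linear regression with one linear critic, and give a general result conditional on the critic tracking the true gradient. Lansdell et al. (2020) prove consistency of learned feedback weights for fixed forward weights, in linear networks and in the last layer of nonlinear ones. Lee et al. (2021) analyze local critic training under a descent-direction assumption. Theorems 4.1 and 4.6 need neither a linear network nor any assumption on the accuracy of the learned critics.

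Other forms of decoupling already have convergence guarantees. Delayed backpropagation retains the backward pass and the activations of the samples in flight (Huo et al., 2018), and delay affects only lower-order terms (Stich and Karimireddy, 2020). Decoupled greedy learning optimizes local objectives (Belilovsky et al., 2020). These results do not cover predicted, bootstrapped gradients.

Several of our tools have established antecedents:

- Compatible function approximation is due to Sutton et al. (1999) and Konda and Tsitsiklis (1999). Silver et al. (2014) gave the deterministic form.
- For one linear critic, Lemma 3.2 is a form of the energy inequality for the least-mean-squares filter (Hassibi et al., 1996). Schapire and Warmuth (1996) use related potentials for temporal-difference learning.
- Using smoothness of a moving target to average out its drift follows Chen et al. (2021). Shen and Chen (2022) extend that method to chains of strongly monotone recursions. We do not assume strong monotonicity.
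- The corrected iterate in the proof of Theorem 4.5 is the device used to analyze error feedback (Stich and Karimireddy, 2020).
- The parity argument in Theorem 3.3 is standard in lower bounds for gradient methods (Shalev-Shwartz et al., 2017).

## 6. Conclusion and Future Work

Bootstrapped synthetic gradients find stationary points of smooth deep networks when the critics are rich enough and either see the label or distinguish the inputs. With label conditioning, they attain the classical asymptotic bound for backpropagation. In the worst case, this regime begins only after an exponentially long transient.

The analysis covers smooth networks and critics that are linear, or close to linear, in their trained weights. It does not show whether critics that learn their own features can shorten the transient. It also leaves open the leading constant for label-free critics and the case of recurrent networks on unbounded streams.

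## Appendix A. Proofs of Lemmas and Theorems

### A.1 Lemmas for Synthetic Gradients

**Proof of Lemma 3.1.** Put $e_\ell=s_\ell-\delta_\ell$. Then $e_L=0$ and $r_\ell=A_{\ell+1}^\top e_{\ell+1}-e_\ell$. Backward substitution gives
$$-e_\ell=\sum_{k=\ell}^{L-1}(A_k\cdots A_{\ell+1})^\top r_k,$$
where an empty product is the identity. Multiply by $B_\ell^\top$. The derivative $\partial h_k/\partial\theta_\ell$ equals $A_k\cdots A_{\ell+1}B_\ell$ for $k\ge\ell$ and vanishes for $k<\ell$. We therefore obtain the $\ell$-th block of $g-\hat g=J^\top r$.

For any stack $r$, each of the $L$ blocks of $J^\top r$ has norm at most $(K/L)\sum_k\|r_k\|\le K\|r\|/\sqrt L$. Hence $\|J\|\le K$. ∎

**Proof of Lemma 3.2.** Suppose that $q_1,\dots,q_L$ satisfy $r_\ell=A_{\ell+1}^\top q_{\ell+1}-q_\ell$. Since $\|A_{\ell+1}\|\le1$,
$$2\sum_{\ell<L}\langle q_\ell,r_\ell\rangle+\|r\|^2=\sum_{\ell<L}\big(\|A_{\ell+1}^\top q_{\ell+1}\|^2-\|q_\ell\|^2\big)\le\|q_L\|^2 .$$
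Taking $q_\ell=e_\ell$ and then $q_\ell=s_\ell$ yields
$$2\langle e,r\rangle\le-\|r\|^2,\qquad 2\langle s,r\rangle\le G^2-\|r\|^2. \tag{9}$$

*Part 1.* We have $\Phi(w-v)=e-b$. By (9),
$$\begin{aligned}\|w^+-v\|^2&=\|w-v\|^2+\tfrac12\langle e-b,r\rangle+\tfrac1{16}\|\Phi^\top r\|^2\\&\le\|w-v\|^2-\tfrac3{16}\|r\|^2+\tfrac12\|b\|\|r\|.\end{aligned}$$
Now use $\frac12\|b\|\|r\|\le\frac1{16}\|r\|^2+\|b\|^2$.

*Part 2.* Here $\Phi w=s$, so the second inequality in (9) gives
$$\|w_t^+\|^2\le\|w_t\|^2+\tfrac14G^2-\tfrac3{16}\|r_t\|^2. \tag{10}$$
In every version $\|w_{t+1}\|\le\|w_t^+\|$. For projection this holds because $0=w_0\in\mathcal W$. Summing (10) proves the first two bounds in (5). The third follows from $\|g_t\|\le KG$ and $\|\hat g_t\|^2\le2\|g_t\|^2+2K^2\|r_t\|^2$.

With decay, (10) gives $(1+2\lambda)\|w_{t+1}\|^2\le\|w_t\|^2+G^2/4$. The bound $\|w_t\|^2\le G^2/(8\lambda)$ follows by induction. ∎

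We will also use the following consequence of summation by parts. If $u_t\ge0$ satisfies $\sum_{t<n}u_t\le Mn$ for all $n$, and $\omega_t\ge0$ is nonincreasing, then
$$\sum_{t<T}\omega_tu_t\le M\sum_{t<T}\omega_t. \tag{11}$$

### A.2 Finite Time Analysis

#### A.2.1 Proof of Theorem 4.3

Write $X=X_T$ and
$$Y^2=\frac{K^2}T\sum_{t<T}\mathbb E\|r_t\|^2 .$$
Both are finite, because $\|g\|\le KG$, $\|r\|\le2\|e\|$ and $\|e\|\le R+\|b\|$. Lemma 3.1 and Minkowski's inequality give
$$\frac1T\sum_{t<T}\mathbb E\|\mathbb E_t\hat g_t\|\le X+Y,\qquad \frac1T\sum_{t<T}\mathbb E\|\hat g_t\|^2\le\big(\sqrt{X^2+\sigma^2}+Y\big)^2\le2(X^2+Y^2+\sigma^2). \tag{12}$$

*Step 1: network error in terms of critic error.* By smoothness,
$$\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\eta\|\nabla F(\theta_t)\|^2+\eta K\|\nabla F(\theta_t)\|\,\mathbb E_t\|r_t\|+\tfrac{\beta\eta^2}2\mathbb E_t\|\hat g_t\|^2 .$$
Sum over $t$, and apply Cauchy–Schwarz and (12):
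$$X^2\le\frac\Delta{\eta T}+XY+\frac{\beta\eta}2\big(\sqrt{X^2+\sigma^2}+Y\big)^2. \tag{13}$$
Since $XY\le X^2/4+Y^2$ and $\beta\eta\le1/4$,
$$\tfrac12X^2\le\frac\Delta{\eta T}+\beta\eta\sigma^2+\tfrac54Y^2. \tag{14}$$

*Step 2: critic error in terms of network error.* Put $v_t=v(\theta_t)$, $u_t=w_t-v_t$ and $d_t=v_{t+1}-v_t$. Then
$$\|u_{t+1}\|^2=\|w_{t+1}-v_t\|^2-2\langle u_t,d_t\rangle-2\langle w_{t+1}-w_t,d_t\rangle+\|d_t\|^2 .$$
Projection is nonexpansive, and $w_t,v_t\in\mathcal W$. Therefore (4) bounds the first term, and $\|w_{t+1}-w_t\|\le\|r_t\|/4$. Using $\frac12\|r_t\|\|d_t\|\le\frac1{16}\|r_t\|^2+\|d_t\|^2$, we obtain
$$\|u_{t+1}\|^2\le\|u_t\|^2-\tfrac1{16}\|r_t\|^2+\|b_t\|^2-2\langle u_t,d_t\rangle+2\|d_t\|^2 .$$

Assumption 4.2 gives
$$\|d_t\|\le\Lambda_1\eta\|\hat g_t\|,\qquad \|d_t+\eta Dv(\theta_t)\hat g_t\|\le\tfrac12\Lambda_2\eta^2\|\hat g_t\|^2 .$$
The vector $u_t$ is determined before sample $t$ and has norm at most $R$. Hence
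$$\mathbb E_t\|u_{t+1}\|^2\le\|u_t\|^2-\tfrac1{16}\mathbb E_t\|r_t\|^2+\varepsilon^2+2\eta R\Lambda_1\|\mathbb E_t\hat g_t\|+\eta^2Q\,\mathbb E_t\|\hat g_t\|^2 .$$
Summing and applying (12) gives
$$Y^2\le E_0+\mu(X+Y)+\nu(X^2+Y^2), \tag{15}$$
where
$$E_0=16K^2\Big(\frac{R^2}T+\varepsilon^2+2\eta^2Q\sigma^2\Big),\qquad \mu=32K^2R\Lambda_1\eta,\qquad \nu=32K^2Q\eta^2\le\tfrac1{16}.$$

*Step 3: combining the bounds.* We have $\mu(X+Y)\le(X^2+Y^2)/16+8\mu^2$. Thus (15) implies
$$Y^2\le\tfrac87(E_0+8\mu^2)+\tfrac17X^2. \tag{16}$$
Substituting into (14) gives
$$\tfrac9{28}X^2\le\frac\Delta{\eta T}+\beta\eta\sigma^2+\tfrac{10}7(E_0+8\mu^2),$$
which proves (6).

*Step 4: the leading constant.* For the stated $\eta$, both step-size conditions hold once $T$ is large. By (6) and (16), $X$ and $Y$ are $O(T^{-1/4})$. Substituting this back into (15) gives
$$Y^2=O(T^{-3/4}+\varepsilon^2)=o(T^{-1/2}).$$
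Therefore $XY=o(T^{-1/2})$, and (13) becomes
$$X^2\le\frac\Delta{\eta T}+\frac{\beta\eta\sigma^2}2+o(T^{-1/2}).$$
The first two terms sum to $\sigma\sqrt{2\beta\Delta/T}$. ∎

#### A.2.2 Proof of Theorem 4.5

Write $H_t=C(\theta_t)$ and $\mathcal R_t=J_t-\Phi_tH_t$. The decayed update can be written as
$$\Phi_t^\top r_t=4(w_{t+1}-w_t+\lambda w_{t+1}).$$
Lemma 3.1 then gives
$$g_t-\hat g_t=4H_t^\top(w_{t+1}-w_t+\lambda w_{t+1})+\mathcal R_t^\top r_t. \tag{17}$$

Define the corrected iterate $\tilde\theta_t=\theta_t-4\eta H_t^\top w_t$. It equals $\theta_0$ at time zero and is determined before sample $t$. By (17),
$$\tilde\theta_{t+1}=\tilde\theta_t-\eta(g_t-\zeta_t),\qquad \zeta_t=4\lambda H_t^\top w_{t+1}+4(H_t-H_{t+1})^\top w_{t+1}+\mathcal R_t^\top r_t .$$

We have $\|H_t-H_{t+1}\|\le C_1\eta\|\hat g_t\|$. Part 2 of Lemma 3.2 therefore gives, on every path,
$$\|\tilde\theta_t-\theta_t\|^2\le\frac{2\eta^2C_0^2G^2}\lambda,\qquad \frac1T\sum_{t<T}\|\zeta_t\|^2\le G^2\Big(6\lambda C_0^2+\frac{30C_1^2K^2G^2\eta^2}\lambda+4\varepsilon^2\Big). \tag{18}$$

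Let $D=\nabla F(\theta_t)$ and $\tilde D=\nabla F(\tilde\theta_t)$. By smoothness,
$$\mathbb E_tF(\tilde\theta_{t+1})\le F(\tilde\theta_t)-\eta\langle\tilde D,D\rangle+\eta\,\mathbb E_t\langle\tilde D,\zeta_t\rangle+\beta\eta^2\big(\|D\|^2+\sigma^2+\mathbb E_t\|\zeta_t\|^2\big).$$
Now use
$$-2\langle\tilde D,D\rangle=\|\tilde D-D\|^2-\|\tilde D\|^2-\|D\|^2,\qquad 2\langle\tilde D,\zeta_t\rangle\le\|\tilde D\|^2+\|\zeta_t\|^2 .$$
With $\beta\eta\le1/4$, this yields
$$\mathbb E_tF(\tilde\theta_{t+1})\le F(\tilde\theta_t)-\tfrac\eta4\|D\|^2+\tfrac{\eta\beta^2}2\|\tilde\theta_t-\theta_t\|^2+\tfrac{3\eta}4\mathbb E_t\|\zeta_t\|^2+\beta\eta^2\sigma^2 .$$
Sum over $t<T$, divide by $\eta T/4$, and insert (18). This proves (8). ∎

#### A.2.3 Proof of Theorem 4.6

By induction over the modules, the activations are bounded uniformly in $\theta$. The chain rule then bounds the loss, the Jacobians and the first two derivatives of $F$. This gives Assumption 2.2 after rescaling.

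Fix $\ell$. In the label-conditioned case, let $U(\theta,z)$ be $\delta_\ell$, viewed as a function of $z=(h_\ell,y)$. In the label-free case, let it be $J_\ell$, viewed as a function of $z=x$. By the chain rule, $U$ and each of its partial derivatives are bounded uniformly in $\theta$ on bounded sets of $z$.

Let $k=\dim z$. Choose a cube of side $2\pi\rho$ whose interior contains the closure of the set of possible values of $z$. Multiply $U$ by a smooth cutoff in $z$ that equals one on this set and is supported inside the cube. Extend the product periodically. By repeated integration by parts, its Fourier coefficients and their first two $\theta$-derivatives are $O((1+|j|)^{-q})$ for every $q$, uniformly in $\theta$.

Take the features
$$\phi(z)=\big(\kappa_j\cos(j\cdot z/\rho),\ \kappa_j\sin(j\cdot z/\rho)\big)_{j\in\mathbb Z^k,\ |j|_\infty\le N},$$
where $\kappa_j$ is proportional to $(1+|j|)^{-k}$ and $\sum_{j\in\mathbb Z^k}\kappa_j^2=1$. Then $\|\phi\|\le1$. Choose the largest $N$ with $2(2N+1)^k\le m$.

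Define $v_\ell(\theta)$, or the $\ell$-th block of $C(\theta)$, by dividing the cosine and sine coefficients at frequency $j$ by $\kappa_j$. The decay of the coefficients bounds this map and its first two derivatives independently of $N$ and $\theta$. It also makes the uniform truncation error $O(m^{-q})$ for every $q$. For Assumption 4.2, take $\mathcal W_\ell$ to be a centered ball whose radius is at least the resulting bound on $\|v_\ell\|$.

Finally, set $m=\lfloor T^\gamma\rfloor$ and $q=1/\gamma$. Then $\varepsilon=O(1/T)$, and Theorems 4.3 and 4.5 apply. ∎

### A.3 Asymptotic Convergence Analysis

We use the following form of the ODE method. It combines Proposition 4.1, Theorem 5.7 and Proposition 6.4 of Benaïm (1999) with Sard's theorem.

> Let $F$ be $C^\infty$, and let $\theta_{t+1}=\theta_t-\eta_t(\nabla F(\theta_t)+\xi_t)$ be a bounded sequence with $\eta_t>0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Suppose that, for every $\tau>0$,
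> $$\sup\Big\{\Big\|\sum_{t=n}^{k-1}\eta_t\xi_t\Big\|:\ \sum_{t=n}^{k-1}\eta_t\le\tau\Big\}\to0\qquad\text{as }n\to\infty. \tag{19}$$
> Then every limit point of $(\theta_t)$ is a critical point of $F$, and $F$ is constant on the limit set.

**Proof of Theorem 4.1.** Fix a sample path on which $\theta_t$ stays in a closed ball $\Theta$. After a rescaling that depends on $\Theta$, the bounds on $A_\ell$, $B_\ell$ and $\delta_L$ in Assumption 2.2 hold along this path. The proofs of Lemmas 3.1 and 3.2 use only these bounds, so both lemmas apply.

By (5), $\|w_t\|=O(\sqrt t)$, and both $\sum_{t<T}\|r_t\|$ and $\sum_{t<T}\|\hat g_t\|$ are $O(T)$. By (11),
$$\sum_{t<T}\sqrt{t+1}\,\|\theta_{t+1}-\theta_t\|=\eta_0\sum_{t<T}\frac{\|\hat g_t\|}{\sqrt{t+1}}=O(\sqrt T). \tag{20}$$

*Step 1: approximation.* Let $U(\theta,z)$ be continuous on a compact set, with values in the output space of critic $\ell$. By Stone–Weierstrass, $U$ is uniformly approximated by a finite sum $\sum_ip_i(\theta)q_i(z)$, where the $p_i$ are scalar polynomials and the $q_i$ are vector polynomials. By universality, each $q_i$ is uniformly approximated by some $\Phi_\ell(z)v_i$. Thus $U$ is approximated to any accuracy by $\Phi_\ell(z)v(\theta)$, where $v(\theta)=\sum_ip_i(\theta)v_i$ is bounded and Lipschitz on $\Theta$.

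*Step 2: the accumulated error is sublinear.* We show that
$$\sum_{t<T}(g_t-\hat g_t)=o(T). \tag{21}$$
Fix $\varepsilon>0$. The notation $O_\varepsilon$ allows constants that depend on $\varepsilon$.

In case (a), $\delta_\ell$ is a continuous function of $(\theta,z_\ell)$. Step 1 gives a map $v$ with $\|\Phi v(\theta)-\delta\|\le\varepsilon$ for all $\theta\in\Theta$ and all samples. Put $v_t=v(\theta_t)$. By (4),
$$\|w_{t+1}-v_t\|^2\le\|w_t-v_t\|^2-\tfrac18\|r_t\|^2+\varepsilon^2 .$$
Replacing $v_t$ by $v_{t+1}$ on the left changes that side by $O_\varepsilon(\sqrt{t+1}\,\|\theta_{t+1}-\theta_t\|)$. Summing and using (20),
$$\sum_{t<T}\|r_t\|^2\le8\varepsilon^2T+O_\varepsilon(\sqrt T).$$
Since $\varepsilon$ is arbitrary, this sum is $o(T)$. Lemma 3.1 and Cauchy–Schwarz give (21).

In case (b), the map $(\theta,x)\mapsto(\theta,z_\ell)$ is a continuous injection on a compact set. Its inverse is therefore continuous, so $J_\ell$ is a continuous function of $(\theta,z_\ell)$. Apply Step 1 to its columns. This gives a bounded Lipschitz family $C(\theta)$ with $\|J-\Phi C(\theta)\|\le\varepsilon$. Put $H_t=C(\theta_t)$ and $\mathcal R_t=J_t-\Phi_tH_t$, and sum (17) with $\lambda=0$:
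$$\sum_{t<T}(g_t-\hat g_t)=4H_T^\top w_T+4\sum_{t<T}(H_t-H_{t+1})^\top w_{t+1}+\sum_{t<T}\mathcal R_t^\top r_t .$$
By (5) and (20), the first two terms are $O_\varepsilon(\sqrt T)$. The last has norm at most $2\varepsilon GT$. This proves (21).

*Step 3: the ODE method.* For each integer $N$, the variables $(g_t-\nabla F(\theta_t))\mathbf 1\{\|\theta_t\|\le N\}$ are bounded martingale differences. Their partial sums are $o(T)$ almost surely, simultaneously for all $N$.

Put $\xi_t=\hat g_t-\nabla F(\theta_t)$ and $S_n=\sum_{t<n}\xi_t$. By (21), $S_n=o(n)$ on almost every bounded path. Summation by parts gives
$$\sum_{t=n}^{k-1}\frac{\xi_t}{t+1}=\frac{S_k}k-\frac{S_n}{n+1}+\sum_{t=n+1}^{k-1}\frac{S_t}{t(t+1)} .$$
Hence the supremum in (19) is at most $(2\eta_0+\tau)\sup_{t\ge n}\|S_t\|/t$, which tends to zero. The quoted result and the boundedness of $(\theta_t)$ complete the proof. ∎

### A.4 Lower Bounds

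**Proof of Theorem 3.3.** In each example, the second module is the identity and has no parameters. We write $h$ for the output of the first module, and subscripts on $x$ and $h$ now denote coordinates. Each example has $\|\partial h/\partial\theta\|\le1$ and $\|\nabla_hc\|\le1/2$ on the data, and $0<a\le1/4$. Assumption 2.2 therefore holds with $K=2$, $G=1/2$ and $\beta=\Delta=\sigma=1$.

*Step 1: a small drift is enough.* Suppose that, for some $\epsilon\ge0$,
$$|\mathbb E_t\hat g_t|\le\epsilon\|w_t\|\qquad\text{for all }t. \tag{22}$$
By (5), $\|w_t\|\le\sqrt t/4$. For $T\le1/\epsilon$, with $1/0=\infty$, Cauchy–Schwarz gives
$$\sum_{t<T}\eta_t|\mathbb E_t\hat g_t|\le\tfrac1{40}.$$
By (5) and (11), $\sum_t\eta_t^2\hat g_t^2\le5\sum_t\eta_t^2\le1/20$. The martingale $\sum_{t<n}\eta_t(\hat g_t-\mathbb E_t\hat g_t)$ thus has second moment at most $1/20$. By the maximal inequality, it stays in $[-1/2,1/2]$ with probability at least $4/5$.

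On that event, $|\theta_t|<1$ and $\cos\theta_t>1/2$ for all $t\le1/\epsilon$. It remains to establish (22) with $\epsilon=1/T_*$.

*Step 2: cases 1 and 3.* Let the label be constant, so that both choices of $z$ give features of $h$ alone. Let $x=(x_1,x')$, where $x_1$ is uniform on $[0,1]$ and $x'$ is independent and uniform on $\{-1,1\}^{d-1}$. Choose a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1/2$ and $|\psi'|\le1/2$. For $S\subseteq\{2,\dots,d\}$, put
$$\chi_S(x')=\prod_{i\in S}\sin(\pi x_i/2).$$
Define $h=(h_1,h')$ and the loss by
$$h'=x',\qquad h_1+\sin\theta\,\chi_S(x')\psi(h_1)=x_1,\qquad c(h)=-\chi_S(h')\int_0^{h_1}\psi(u)\,du .$$

The left side of the middle equation has $h_1$-derivative
$$D=1+\sin\theta\,\chi_S(x')\psi'(h_1)\ge\tfrac12 .$$
So $h$ is uniquely defined, smooth, and injective in $x$. Given $x'$, the variable $h_1$ has density $D$ on $[0,1]$, and
$$\partial h_1/\partial\theta=-\cos\theta\,\chi_S(x')\psi(h_1)/D .$$
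On the data, the only nonzero partial derivative of $c$ is $\partial_1c=-\chi_S\psi$. The bounds claimed at the start of the proof follow.

For any continuous function $U$, the density cancels:
$$\mathbb E\Big[U(h)\frac{\partial h_1}{\partial\theta}\Big]=-\cos\theta\;\mathbb E_{x'}\Big[\chi_S(x')\int_0^1U(u,x')\psi(u)\,du\Big].$$
Taking $U=\partial_1c$ gives $F'(\theta)=a\cos\theta$ with $a=\int\psi^2$. Taking $U$ to be the first output of the critic gives
$$\mathbb E_t\hat g_t=-\cos\theta_t\,\langle w_t^{(1)},m_S\rangle,\qquad m_S=\mathbb E_{x'}\Big[\chi_S(x')\int_0^1\phi(u,x')\psi(u)\,du\Big].$$
Thus (22) holds with $\epsilon=\|m_S\|$.

In case 1, take $S=\emptyset$. The condition $m_\emptyset=0$ imposes finitely many linear constraints on the infinite-dimensional space $C_c^\infty(0,1)$. It has a nonzero solution, which we scale to satisfy the bounds on $\psi$.

In case 3, fix $\psi$ independently of $d$ and $\phi$. The functions $\chi_S$ form an orthonormal basis on $\{-1,1\}^{d-1}$. Parseval's identity gives
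$$\sum_S\|m_S\|^2=\mathbb E_{x'}\Big\|\int_0^1\phi(u,x')\psi(u)\,du\Big\|^2\le\tfrac14 .$$
Some $S$ therefore has $\|m_S\|\le2^{-d/2}$.

*Step 3: case 2.* Let $x$ be uniform on the unit circle, and set
$$y=-x_2,\qquad h=x_1\cos\theta+x_2\sin\theta,\qquad c(h,y)=(h-y)^2/8 .$$
Then $|\partial h/\partial\theta|\le1$, $|\partial_hc|\le1/2$ and $F(\theta)=(1+\sin\theta)/8$.

Reflect $x$ in the line spanned by $(\cos\theta,\sin\theta)$. This preserves the distribution of $x$ and the value of $h$, and it changes the sign of $\partial h/\partial\theta$. Hence $\mathbb E[U(h)\,\partial h/\partial\theta]=0$ for every continuous $U$. So (22) holds with $\epsilon=0$. ∎
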